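# Intertemporal Price Discrimination: A Counting Proof of the Optimality of Short Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the model of Besbes and Lobel (2015), in which a firm commits to a price sequence to maximize its long-run average revenue from a stationary stream of strategic customers who wait at most $S\ge 1$ periods. Their main theorem says that some optimal policy is cyclic with length at most $2S$, provided that the price set is finite or the valuation distributions are Lipschitz continuous. We give a short proof based on one counting lemma: every cycle longer than $2S$ splits into two shorter cycles with the same total length and the same total revenue. The proof uses no reset periods, no time reflection, and no discretization of prices. It also removes the proviso, and covers any nonempty closed price set and any valuation distributions on a bounded interval $[0,\bar V]$.

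*Keywords:* intertemporal pricing; price commitment; strategic customers; cyclic policies

## 1. Introduction

Many retailers run promotions on a calendar that shoppers can foresee. Such a calendar sorts buyers by patience: those in a hurry pay the price of the day, and the others wait for a sale. A firm designing one needs to know how long the calendar must be before it can start over.

Besbes and Lobel (2015) answer this question for a firm that commits to its prices, faces stationary demand, and maximizes long-run average revenue. Each of their customers looks ahead at most $S$ periods and buys, if at all, at the lowest price she sees. Their Theorem 1 shows that a cycle of length at most $2S$ is optimal when the price set is finite or the valuation distributions are Lipschitz continuous. The present paper gives a simpler proof of that theorem.

**Main Contributions.** The paper makes two contributions.

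(1) We reduce the theorem to one identity, which expresses the revenue of any cycle longer than $2S$ as the sum of the revenues of two shorter cycles. The identity is proved by sorting the customers' waiting windows into three classes.

(2) We show that, in the same model, neither finiteness of the price set nor Lipschitz continuity is needed. One argument covers both original cases, as well as others, such as an interval of prices combined with valuation distributions that have atoms.

**Related Literature.** Conlisk et al. (1984) showed that price cycles can arise from a steady inflow of customers. Later analyses often rely on periods at which the market regenerates; see Ahn et al. (2007) and, for customers who buy at the first acceptable price, Liu and Cooper (2015). Araman and Fayad (2020) dispense with regeneration and allow valuations to change over time. They assume a finite price set, and their general bound on the cycle length is exponential in the patience level.

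The closest work is Besbes and Lobel (2015), whose proof is the only earlier proof of the $2S$ bound that we know of. We take two ideas from them. One is to compare policies by counting the entries of their effective price tables. The other is to shorten a cycle when its two lowest prices are far apart. Up to rotation, time reversal, and the handling of ties, our split is the cut in their argument. What is new is its direct justification by a single count, and its use on all cycles in an induction, which together make their four preparatory results unnecessary. Bounding a long-run average by breaking a long path into cycles is a standard device in mean-cycle problems (see, e.g., Karp 1978).

**Proofs.** Lemma 1 and Theorem 1 are proved in full in the appendix. The only outside fact used is that an upper semicontinuous function attains its maximum on a nonempty compact set.

## 2. Model

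The model is that of Besbes and Lobel (2015). Fix an integer $S\ge1$, a bound $\bar V<\infty$, and a nonempty closed set of prices $\mathcal D\subseteq[0,\bar V]$. A *policy* is a sequence $\mathbf p=(p_1,p_2,\dots)$ in $\mathcal D$.

For each $w\in\{0,\dots,S\}$, every period brings a mass $\gamma_w\ge0$ of customers with patience $w$. Their valuations have distribution $F_w$ on $[0,\bar V]$, and $\bar F_w(q)$ denotes the fraction with valuation at least $q$. Those who arrive in period $t$ face the *effective price*

$$e_{t,w}(\mathbf p)=\min\{p_t,\dots,p_{t+w}\}.$$

At effective price $q$, they generate revenue $r_w(q)=\gamma_w\,q\,\bar F_w(q)$. A policy is *optimal* if it maximizes

$$R(\mathbf p)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^{T}\sum_{w=0}^{S}r_w\big(e_{t,w}(\mathbf p)\big)$$

over all policies.

A *cycle* is a list $\mathbf x=(x_1,\dots,x_n)\in\mathcal D^n$ of length $|\mathbf x|=n\ge1$. We use the same symbol for the cyclic policy that repeats this list forever, whose least period is at most $n$. The revenue of one round is

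$$\Pi(\mathbf x)=\sum_{t=1}^{n}\sum_{w=0}^{S}r_w\big(e_{t,w}(\mathbf x)\big),$$

so that $R(\mathbf x)=\Pi(\mathbf x)/|\mathbf x|$.

**Discussion of the Assumptions.** The distributions $F_w$ need not be continuous and may depend on $w$ in any way. We exclude only the case $S=0$, where nobody waits, a constant price is optimal, and the bound $2S$ must be read as $1$.

## 3. Optimal Pricing Policies

We first show how to split a long cycle, and then deduce that a short cycle is optimal.

### 3.1. Splitting a Long Cycle

The *effective price table* of a cycle $\mathbf x$ has one row for each $w\in\{0,\dots,S\}$, listing $e_{1,w}(\mathbf x),\dots,e_{|\mathbf x|,w}(\mathbf x)$. The revenue $\Pi(\mathbf x)$ does not depend on the order of the entries within a row.

As an example, take $S=2$ and $\mathbf x=(1,4,3,2,5)$. Around the cycle, the two lowest prices are separated by the arcs $(4,3)$ and $(5)$. Give the long arc to the lowest price and the other arc to the second-lowest price. This produces $\mathbf y=(1,4,3)$ and $\mathbf z=(2,5)$.

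**Table 1. Effective Prices Before and After a Split**

| | $\mathbf x$ | $\mathbf y$ | $\mathbf z$ |
|---|---|---|---|
| $w=0$ | 1, 4, 3, 2, 5 | 1, 4, 3 | 2, 5 |
| $w=1$ | 1, 3, 2, 2, 1 | 1, 3, 1 | 2, 2 |
| $w=2$ | 1, 2, 2, 1, 1 | 1, 1, 1 | 2, 2 |

Table 1 shows that the split changes the prices that individual customers face, but only rearranges each row. The same happens for every long cycle.

**Lemma 1 (Splitting).** *For every cycle $\mathbf x$ with $|\mathbf x|>2S$, there are cycles $\mathbf y$ and $\mathbf z$ such that*

$$|\mathbf x|=|\mathbf y|+|\mathbf z|\qquad\text{and}\qquad\Pi(\mathbf x)=\Pi(\mathbf y)+\Pi(\mathbf z).$$

Waiting windows that avoid the two lowest prices are untouched by the split. The lowest price lies in exactly $w+1$ windows of row $w$, both before and after. Every remaining window has the second-lowest price as its minimum, and these windows need no counting because the totals agree.

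### 3.2. Optimality of Short Cycles

**Theorem 1.** *Let $S\ge1$, let $\mathcal D$ be any nonempty closed subset of $[0,\bar V]$, and let $F_0,\dots,F_S$ be any distributions on $[0,\bar V]$. Then some cycle of length at most $2S$ is optimal among all policies.*

This contains Theorem 1 of Besbes and Lobel (2015). By repeated splitting, no cycle earns more per period than the best cycle of length at most $2S$. No other policy does better in the long run, because closing its first $T$ prices into a cycle affects only the customers who arrive in the last $S$ of those periods. The bound $2S$ cannot be lowered in general, as Besbes and Lobel show separately in their Proposition 2.

**Comparison with the Original Proof.** Besbes and Lobel cut a policy at its *reset periods*, those with $p_t=e_{t,S}(\mathbf p)$. Three parts of their argument are not needed here.

First, they shorten an optimal cycle of minimal length, so they must know beforehand that an optimal cycle exists. For finite $\mathcal D$, this takes a bound on the time between resets, a decomposition of infinite policies, and an existence result (their Lemmas 1 and 2 and Proposition 1). Our lemma applies to every cycle, so an induction on length and a truncation suffice.

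Second, a reset at the second-lowest price is guaranteed only if the long arc comes after that price. In Table 1 it comes before, and $\mathbf x$ has no reset other than at its lowest price. They treat this case by proving that revenue is invariant under time reversal (their Lemma 3) and repeating the argument on the reversed policy. Our count never uses the side on which the long arc lies, so there is only one case.

Third, for infinite $\mathcal D$, they round nearly optimal policies to a grid, apply the finite case, move the prices back into $\mathcal D$, and pass to the limit. The Lipschitz condition controls the rounding errors. Our induction does not involve the number of prices, so only their final appeal to compactness remains, and it requires no condition on the distributions.

## 4. Conclusions

In the stationary model of Besbes and Lobel (2015), the optimality of cycles of length at most $2S$ follows from a property of minima over sliding windows. A longer cycle can be split in two without changing how often each patience class faces each effective price. The split depends only on the prices and on $S$. Demand enters the proof only through the fact that the functions $r_w$ are nonnegative, bounded, and upper semicontinuous, which is automatic in this model.

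## Appendix. Proofs

**Proof of Lemma 1.** Write $\mathbf x$ around a circle. Mark a position with the lowest price, $a$. Among the other positions, mark one with the lowest price, $b$ (possibly $b=a$). The unmarked positions number at least $2S-1$ and form two arcs. Hence one arc, $U$, has at least $S$ positions. Call the other arc $W$; it may be empty. Read both arcs in the direction of time and, keeping the marks, set

$$\mathbf y=(a,U),\qquad \mathbf z=(b,W).$$

Then $|\mathbf x|=|\mathbf y|+|\mathbf z|$.

Fix $w\in\{0,\dots,S\}$. A cycle has one *window* for each starting position $t$. It consists of the positions $t,\dots,t+w$, taken modulo the length of the cycle, and its minimum price is $e_{t,w}$. Compare the windows of $\mathbf x$ with those of $\mathbf y$ and $\mathbf z$ together. Both collections have $|\mathbf x|$ members, which fall into three classes.

(i) *Windows containing neither mark.* In both collections, these are the runs of $w+1$ consecutive positions inside $U$ or inside $W$. They therefore agree in number and in their minima.

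(ii) *Windows containing the mark $a$.* Since $\mathbf x$ and $\mathbf y$ both have length at least $S+1\ge w+1$, each collection has exactly $w+1$ of these. Each has minimum $a$.

(iii) *All other windows.* These contain the mark $b$ but not the mark $a$, so each has minimum $b$. By subtraction, the two collections have equally many of them.

Thus the two collections have the same minima, with the same multiplicities. Applying $r_w$ and summing over windows and over $w$ gives $\Pi(\mathbf x)=\Pi(\mathbf y)+\Pi(\mathbf z)$. □

**Proof of Theorem 1.** Each $\bar F_w$ is nonincreasing and left-continuous, hence upper semicontinuous. So is $r_w$, its product with a nonnegative continuous function. Effective prices are continuous in the prices, so $\Pi$ is upper semicontinuous on each compact set $\mathcal D^n$. Therefore

$$\lambda=\max_{1\le n\le 2S}\ \max_{\mathbf x\in\mathcal D^n}\frac{\Pi(\mathbf x)}{n}$$

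is attained by a cycle $\mathbf x^*$ with $|\mathbf x^*|\le 2S$ and $R(\mathbf x^*)=\lambda$.

Every cycle $\mathbf x$ satisfies $\Pi(\mathbf x)\le\lambda|\mathbf x|$. For $|\mathbf x|\le2S$, this is the definition of $\lambda$. For longer cycles, Lemma 1 and induction on the length give

$$\Pi(\mathbf x)=\Pi(\mathbf y)+\Pi(\mathbf z)\le\lambda|\mathbf y|+\lambda|\mathbf z|=\lambda|\mathbf x|.$$

Now take any policy $\mathbf p$ and any $T\ge1$, and let $\mathbf x=(p_1,\dots,p_T)$. For $t\le T-S$ and every $w$, we have $e_{t,w}(\mathbf p)=e_{t,w}(\mathbf x)$. Under any policy, the arrivals of one period generate revenue between $0$ and $M=\bar V\sum_w\gamma_w$. Hence

$$\sum_{t=1}^{T}\sum_{w=0}^{S}r_w\big(e_{t,w}(\mathbf p)\big)\le\Pi(\mathbf x)+SM\le\lambda T+SM.$$

Dividing by $T$ and letting $T\to\infty$ yields $R(\mathbf p)\le\lambda=R(\mathbf x^*)$. □
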